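# A Short Proof of the Greedy Guarantee for Adaptive Influence Maximization in Dynamic Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive seeding strategy chooses seed users while watching influence spread through a social network. In the Dynamic Independent Cascade model of Tong, Wu, Tang and Du, a seed may fail and be tried again, and the propagation probabilities are random. Their main theorem states that the greedy strategy which waits for each cascade to finish is a $(1-1/e)$-approximation, even against strategies with arbitrary timing. This paper derives the theorem from one observation: once the cascade of a single seed is deleted, any strategy on the network induces a strategy on what remains. The ratio then follows from two inductions of a few lines each, and the same observation shows that waiting is optimal. The proof is self-contained and uses no auxiliary graph, no concatenation of policies and no theorem on submodular maximization.

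**Index Terms:** influence maximization, adaptive seeding, greedy algorithm.

## 1 Introduction

Ideas and products pass from person to person, so a few well-chosen users can influence a large part of a social network. Influence maximization asks how to choose these users under a budget. When they can be approached at different times, later choices can take the results of earlier ones into account.

Tong *et al.* [1] study this adaptive problem in the Dynamic Independent Cascade (DIC) model. A strategy there decides both whom to seed and when. Their main result (Theorem 2 and Corollary 1 of [1]) concerns the strategy that repeatedly tries the user of largest expected gain and waits for the spread to stop. It attains at least $1-1/e$ of the value of every strategy with the same budget. We give a simpler proof of this result.

### 1.1 Related Work and Technique

Kempe *et al.* [2] describe the independent cascade (IC) model by live edges and obtain the non-adaptive ratio $1-1/e$ from the theorem of Nemhauser *et al.* [3]. We use their live edges, and our final numerical recurrence is the one in [3].

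Tong *et al.* [1] build an auxiliary graph, prove that waiting is optimal, and then analyze the greedy decision tree level by level. Their Lemma 2 compares the greedy seed with a seed of the optimal strategy. The latter depends on outcomes that greedy has not observed, so that comparison needs a further argument. We use none of their lemmas.

The closest work is that of Golovin and Krause [4], who prove the ratio $1-1/e$ in the IC model when all strategies wait for each cascade to finish. The simplest earlier route to the full theorem that we know goes through their work and has three parts.

1. Verify adaptive submodularity. In the DIC model, this requires casting repeated attempts as separate items.
2. Prove the general greedy theorem. One truncates the greedy policy at each depth, concatenates it with an optimal policy, and sums conditional marginal gains along the result. Huang *et al.* [5, Lemmas 1–4] give a compact version.
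3. Show by a separate simulation that waiting is optimal [1]. Tong and Wang [6] point out this combination.

Our proof also contains one simulation, but in a form that does the work of all three parts. It conditions on a single cascade, and the induction over networks examines only the first greedy choice. All that is needed of diminishing returns is that deleting nodes creates no paths.

Several ingredients are known. Residual graphs and the independence in Lemma 1 are standard [5], [7]. In the IC model, the bound in Lemma 3 is a known consequence of adaptive submodularity; see [7] and the related Theorem 5 of [8]. De Azevedo and Hennebelle [7] also bound an adaptive optimum by a cascade plus the influence remaining after it, in their study of adaptivity gaps. Induction at the root of a decision tree is familiar from stochastic probing [9], [10].

### 1.2 Contribution

The contribution is the deletion lemma (Lemma 2), valid for strategies with arbitrary timing, and the derivation of the whole theorem from it. The guarantee itself is not new. We obtain it with failing seeds, repeated attempts, random propagation probabilities and the finite-budget ratio $1-(1-1/B)^B$.

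Sec. 2 states the problem, Sec. 3 contains the proof, and Sec. 4 closes with a question.

## 2 Problem Setting

### 2.1 DIC Model

A *DIC network* $G$ is a finite directed graph $(V,E)$ with the following random data.

- Each node $v$ has a sequence of *coins*, each successful with probability $q_v$. The $j$-th attempt to seed $v$ succeeds if its $j$-th coin does.
- Each edge $e$ has a propagation probability $X_e\in[0,1]$ drawn from a given distribution, and is then *live* with probability $X_e$. The *state* of $e$ consists of $X_e$ and whether $e$ is live.

The coins and edge states are mutually independent. For $S\subseteq V$, let $G-S$ be the network induced on $V\setminus S$, with the same distributions.

### 2.2 Adaptive Seeding Strategy

Initially all nodes are inactive. Seeding steps alternate with diffusion rounds, step $i$ preceding round $i$. In each step a possibly empty list of seeding attempts is made. An inactive node becomes active in round $i$ if an attempt at it in step $i$ succeeds, or if a live edge enters it from a node that was active before that round. Active nodes stay active.

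**Definition 1.** A *strategy* $\pi$ chooses the attempts of each step as a function of the results of its earlier attempts, the active sets after earlier rounds, and the states of the edges with an active endpoint. It has *budget* $b$ if it never makes more than $b$ attempts in total. Its *value* $\sigma(\pi)$ is the expected number of nodes that eventually become active.

Let $OPT_b(G)$ be the supremum of $\sigma(\pi)$ over strategies of budget $b$. It is zero if $b=0$ or $G$ is empty. A randomized strategy is a mixture of deterministic ones, so its value obeys the same bound.

**Definition 2.** A strategy follows *pattern $A^*$* if it tries one inactive node at a time and lets the spread stop before its next attempt.

**Problem 1 (Adaptive Influence Maximization, AIM).** Given $G$ and a budget $B\ge1$, find a strategy of budget $B$ with the largest value.

Definition 1 includes the strategies of every seeding pattern in [1], whether fixed or adaptively constructed. It is slightly more generous, since it permits idle rounds and attempts at active nodes, and may reveal that an edge is live before the edge is tried. This only strengthens the comparison. The two strategies we construct follow $A^*$ and need only watch the active set, so they are admissible in [1].

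### 2.3 An Example

Sec. 3 of [1] reveals propagation probabilities between active nodes and their neighbors, and Definition 1 covers that rule. One sentence in Sec. 2.1 of [1] could instead be read as revealing $X_{(u,v)}$ as soon as any neighbor of $u$ is active, even if $u$ and $v$ are both inactive. The theorem is false under that reading, as the following example shows. The example is not used in the proof.

**Example 1.** Join a node $z$ to nodes $u_1,\dots,u_{50}$ in both directions by edges of probability $0$. Give each $u_i$ its own directed path of $100$ further nodes, with edges of probability $1$. Join $u_i$ to the start of its path by an edge $e_i$, where $X_{e_i}=1$ with probability $0.1$ and $X_{e_i}=0$ otherwise. Attempts always succeed at $z$ and the $u_i$, and always fail elsewhere. Let $B=2$.

Greedy seeds two of the $u_i$ and has value $22$. If seeding $z$ revealed every $X_{e_i}$, then seeding $z$ followed by the best $u_i$ would have value $2+100(1-0.9^{50})>101$.

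## 3 Greedy Algorithm

The algorithm of [1] applies the following rule under pattern $A^*$, until the budget is spent or all nodes are active.

**Rule 1.** Try an inactive node for which the expected number of additional active nodes, given the observations so far, is largest. Ties are broken arbitrarily.

We first transform a strategy on $G$ into a strategy on a residual network. We then read off the optimal pattern and the approximation ratio.

### 3.1 Transformation

For a node $v$, let $R_v$ be the cascade of one attempt at $v$. It is empty if the first coin of $v$ fails. Otherwise it is the set of nodes reachable from $v$ along live edges, including $v$. In both cases, no live edge leaves $R_v$.

The *record* of $v$ consists of the first coin of $v$, the set $R_v$, the coins of the nodes in $R_v$, and the states of the edges with an endpoint in $R_v$.

**Lemma 1.** *Given the record of $v$, with $R_v=S$, the unrecorded coins and edge states are distributed as those of the network $G-S$.*

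*Proof.* If $S=\emptyset$, only the first coin of $v$ is recorded, and discarding it does not change the law of the coin sequence.

Now fix a set $S$ containing $v$. The event $R_v=S$ says that the first coin of $v$ succeeds, every node of $S$ is reachable from $v$ along live edges inside $S$, and no live edge leaves $S$. It therefore depends only on the coins of $S$ and the edges with an endpoint in $S$. These are the recorded variables, and they are independent of the others. ∎

**Lemma 2 (Deletion).** *Let $\pi$ be a strategy of budget $b$ on $G$, and let $v$ be any node. Then*

$$\sigma(\pi)\le \mathbb E\big[\,|R_v|+OPT_b(G-R_v)\,\big]. \tag{1}$$

*If the first attempt of $\pi$ is at $v$, then (1) holds with $OPT_{b-1}$ in place of $OPT_b$.*

*Proof.* Fix a record $y$ of $v$, with $R_v=S$. Define a strategy $\pi_y$ on $G-S$ that runs $\pi$ internally. Attempts at nodes of $S$, and the first attempt at $v$, are answered from $y$. Every other attempt is made on $G-S$ in the same step.

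No live edge leaves $S$. Hence, by induction on rounds, the nodes outside $S$ become active at the same times under $\pi_y$ as under $\pi$. At each stage of this induction, $\pi_y$ can supply everything that $\pi$ observes:

- The coins of $S$ and the states of edges with an endpoint in $S$ are in $y$.
- The active nodes of $S$ are determined by $y$ and the earlier activations outside $S$.
- An edge of $G-S$ is visible to $\pi_y$ exactly when it is visible to $\pi$.

Thus $\pi_y$ is a strategy of budget $b$ on $G-S$, and $\pi$ activates at most $|S|$ more nodes than $\pi_y$. By Lemma 1, the expected number of nodes activated by $\pi$, given $y$, is at most $|S|+OPT_b(G-S)$. Averaging over $y$ gives (1).

If the first attempt of $\pi$ is at $v$, that attempt is always answered from $y$, so $\pi_y$ has budget $b-1$. ∎

A strategy observes nothing random before its first attempt, so the node of that attempt is fixed. A strategy making no attempt has value zero. The second part of Lemma 2 therefore gives, for nonempty $G$ and $b\ge1$,

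$$OPT_b(G)\le \max_{v\in V}\ \mathbb E\big[\,|R_v|+OPT_{b-1}(G-R_v)\,\big]. \tag{2}$$

### 3.2 Optimal Pattern

The next statement is Theorem 1 of [1]. We do not need it for the ratio, but it is now immediate.

**Theorem 1.** *For every $G$ and $b$, some strategy of pattern $A^*$ and budget $b$ has value $OPT_b(G)$.*

*Proof.* Use induction on $b$. The claim is trivial if $b=0$ or $G$ is empty. Otherwise, try a node $v$ attaining the maximum in (2), let the spread stop, and continue with an optimal strategy of pattern $A^*$ and budget $b-1$ on $G-R_v$. By Lemma 1, the value is the right side of (2). ∎

### 3.3 Approximation Ratio

Let $\Delta(G)=\max_{v}\mathbb E|R_v|$ be the value of the best single attempt, with $\Delta(G)=0$ for empty $G$.

**Lemma 3.** *For every $G$ and $b\ge0$, we have $OPT_b(G)\le b\,\Delta(G)$.*

*Proof.* The claim is trivial if $b=0$ or $G$ is empty. Deleting nodes creates no live paths, so $\Delta(G-S)\le\Delta(G)$ for every $S$. By (2) and induction on $b$,

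$$OPT_b(G)\le\Delta(G)+(b-1)\Delta(G).\qquad ∎$$

Under pattern $A^*$, everything observed from the first cascade lies in its record. No live edge leaves that cascade, and by Lemma 1 the inactive nodes form a fresh copy of the residual network. Rule 1 with budget $k\ge1$ is therefore the following recursion: try a node $v$ with $\mathbb E|R_v|=\Delta(G)$, wait, and apply Rule 1 with budget $k-1$ to $G-R_v$.

**Theorem 2.** *Fix $B\ge1$. Put $c_0=0$ and $c_k=1-(1-1/B)^k$ for $k\ge1$. On every DIC network $G$, a strategy $\gamma$ that follows Rule 1 under pattern $A^*$ with budget $k$ satisfies*

$$\sigma(\gamma)\ge c_k\,OPT_B(G).$$

*Proof.* We use induction on $k$, for all networks at once. The claim is trivial if $k=0$ or $G$ is empty. Otherwise, let $v$ be the first node tried by $\gamma$, and put $\delta=\mathbb E|R_v|$. By Rule 1 and Lemma 3,

$$\delta\ge OPT_B(G)/B. \tag{3}$$

Since $0\le c_{k-1}\le1$,

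$$
\begin{aligned}
\sigma(\gamma)
&\ge \delta+c_{k-1}\,\mathbb E\big[OPT_B(G-R_v)\big]
&&\{\text{by Lemma 1 and induction}\}\\
&\ge \delta+c_{k-1}\big(OPT_B(G)-\delta\big)
&&\{\text{by Eq. (1)}\}\\
&\ge \Big(c_{k-1}+\frac{1-c_{k-1}}{B}\Big)OPT_B(G)
&&\{\text{by Eq. (3)}\}\\
&=c_k\,OPT_B(G).
\end{aligned}
$$

This completes the induction. ∎

Taking $k=B$ and using $(1-1/B)^B\le 1/e$, we obtain both Theorem 2 and Corollary 1 of [1].

**Corollary 1.** *Let $\gamma$ be the greedy strategy of pattern $A^*$ with budget $B$. For every strategy $\pi$ of budget $B$, of any pattern,*

$$\sigma(\gamma)\ \ge\ \big(1-(1-1/B)^B\big)\,\sigma(\pi)\ \ge\ (1-1/e)\,\sigma(\pi).$$

Here $\pi$ may use any timing, while $\gamma$ waits. An unproved remark in [1] asserts the same ratio for greedy strategies that do not wait. That remark is not part of the theorem, and the claim was later withdrawn [6, footnote 6].

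### 3.4 Implementation Issues

In practice the expectations in Rule 1 are estimated by sampling. Suppose each chosen node has at least $\alpha$ times the largest expected gain, where $0<\alpha\le1$. Then (3) becomes $\delta\ge\alpha\,OPT_B(G)/B$, and the same induction works with $c_k=1-(1-\alpha/B)^k$. This gives the ratio $1-e^{-\alpha}$, matching the bound of [4] for approximate greedy choices.

## 4 Conclusion and Future Work

Deleting one cascade from a DIC network leaves another DIC network, on which every strategy can be simulated. Applied to the first seed of a competing strategy, this shows that $B$ attempts are worth at most $B$ times the best single attempt. Applied to the first greedy seed, it shows that the optimum falls in expectation by no more than greedy gains. These two bounds give the ratio $1-1/e$.

The argument relies on independent edges and on letting each cascade finish, so it does not replace the general theory of [4]. It would be interesting to find an approximate form of Lemma 2 for processes with a round limit, where live edges may still leave the set reached by a seed.

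## References

[1] G. Tong, W. Wu, S. Tang and D.-Z. Du, "Adaptive influence maximization in dynamic social networks," arXiv:1506.06294, 2015.

[2] D. Kempe, J. Kleinberg and É. Tardos, "Maximizing the spread of influence through a social network," in *Proc. KDD*, 2003.

[3] G. L. Nemhauser, L. A. Wolsey and M. L. Fisher, "An analysis of approximations for maximizing submodular set functions—I," *Mathematical Programming*, vol. 14, pp. 265–294, 1978.

[4] D. Golovin and A. Krause, "Adaptive submodularity: Theory and applications in active learning and stochastic optimization," *Journal of Artificial Intelligence Research*, vol. 42, pp. 427–486, 2011.

[5] K. Huang, J. Tang, K. Han, X. Xiao, W. Chen, A. Sun, X. Tang and A. Lim, "Efficient approximation algorithms for adaptive influence maximization," *The VLDB Journal*, 2020. arXiv:2004.06469.

[6] G. Tong and R. Wang, "On adaptive influence maximization under general feedback models," arXiv:1902.00192, 2019.

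[7] G. de Azevedo and U. Hennebelle, "Adaptivity gaps for influence maximization: Percolation and depletion," arXiv:2611.39973, 2026.

[8] G. D'Angelo, D. Poddar and C. Vinci, "Better bounds on the adaptivity gap of influence maximization under full-adoption feedback," arXiv:2006.15374, 2020.

[9] A. Gupta, V. Nagarajan and S. Singla, "Adaptivity gaps for stochastic probing: Submodular and XOS functions," in *Proc. SODA*, 2017.

[10] D. Bradac, S. Singla and G. Zuzic, "(Near) optimal adaptivity gaps for stochastic multi-value probing," in *Proc. APPROX/RANDOM*, 2019.
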